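# Bilinear Data-Driven Min-Max MPC: A Short Proof of the Closed-Loop Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the closed-loop guarantees for the data-driven min-max model predictive control (MPC) scheme of Xie, Berberich, Strässer and Allgöwer. The scheme controls an unknown bilinear system with bounded noise using minimizers of a sum-of-squares (SOS) program. If the program is initially feasible, with optimal value at least the switching threshold, then it stays feasible, the constraints hold, and a robust positive invariant set is robustly stabilized. The proof evaluates the main SOS constraint at one explicit vector. This replaces the chain of Schur complements and the Woodbury identity in the original argument. The same computation shows that the controller switches to its final feedback after a bounded number of steps, which is needed for the invariant set to be defined.

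## I. Introduction

Direct data-driven control designs a single controller for all models that explain the measurements. For bounded noise, these models can be described by quadratic matrix inequalities [3], [4]. This description was combined with the min-max MPC method of Kothare et al. [5] to control constrained linear systems in [2]. Xie, Berberich, Strässer and Allgöwer [1] carried the approach over to bilinear systems, using rational controllers as in [6], [7]. Their main result, [1, Theorem 2], gives recursive feasibility, robust stability and constraint satisfaction.

The proof in [1] converts an SOS constraint into a Lyapunov inequality through five Schur complements, the S-procedure and the Woodbury identity. It refers to [2] for further matrix manipulations and for the closed-loop analysis. Along the way it inverts matrices that are only known to be semidefinite. Later work on related schemes uses repeated Schur complements [8], or the dualization lemma with an inverted multiplier matrix [9], [10]. We know of no other proof of [1, Theorem 2].

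In this paper, we prove that theorem under its original hypotheses, together with the cost bound [1, Theorem 1], and we use no result of [1] or [2]. We do not transform the SOS constraint. We evaluate its quadratic form at a vector built from the state, the input and the *noisy successor state*, and read off the Lyapunov inequality. The inequality comes with an extra square. That square shows that the controller switches in finite time, a point on which the definition of the invariant set depends and which the proofs in [1], [2] leave open.

Several ingredients are known. Using the gradient of a storage function as a dual variable is the idea behind conjugate storage functions [11]. The invariant-ellipsoid argument comes from [5], and the contraction estimate (10) comes from [2]. Our contribution is the direct derivation in Lemma 2 and the finite-time argument in Theorem 2.

Section II fixes the setting. Section III recalls the scheme and contains all proofs. Section IV gives a small example, and Section V concludes.

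**Notations:** We write $\|x\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $\operatorname{col}(\cdot)$ for vertical stacking. A polynomial matrix is SOS if it equals $Y^\top Y$ for a polynomial matrix $Y$. It is then positive semidefinite at every point. SOS matrices are closed under sums and nonnegative multiples. A polynomial is strictly SOS if it is an SOS polynomial plus a positive constant.

## II. Problem Setup

The plant is
$$
x_{t+1}=Ax_t+Bu_t+\tilde B(u_t\otimes x_t)+\omega_t, \tag{1}
$$
with $x_t,\omega_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and unknown matrices $(A,B,\tilde B)$.

**Assumption 1.** A matrix $G\succ0$ is known such that $\|\omega_t\|_G\le1$ at all times, both during data collection and in closed loop.

The data are inputs $u_0^d,\dots,u_{T-1}^d$ and states $x_0^d,\dots,x_T^d$ recorded from the plant. The stage cost is $\ell(u,x)=\|u\|_R^2+\|x\|_Q^2$ with $Q,R\succ0$. The constraints are $\|u_t\|_{S_u}\le1$ and $\|x_t\|_{S_x}\le1$, with $S_u\succ0$ and $S_x\succeq0$. Given a design constant $c>\lambda_{\min}(Q)$, we abbreviate
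$$
q=\lambda_{\min}(Q),\qquad \theta=1-\frac qc\in(0,1),\qquad \rho=\frac{c^2}{q\,\lambda_{\min}(G)}.
$$
Assumption 1 then gives
$$
c\|\omega_t\|\le\sqrt{q\rho}. \tag{2}
$$

## III. Analysis of the Bilinear Data-Driven Min-Max MPC Scheme

Section III-A describes the consistent models. Section III-B states the SOS program and derives the basic inequality, and Section III-C applies it to the closed loop.

### A. Data-Driven System Characterization

Let $\Sigma$ be the set of all $(A,B,\tilde B)$ whose residuals
$$
e_i=x_{i+1}^d-Ax_i^d-Bu_i^d-\tilde B(u_i^d\otimes x_i^d)
$$
satisfy $\|e_i\|_G\le1$ for $i=0,\dots,T-1$. By Assumption 1, $\Sigma$ contains the true plant. With $\phi_i=\operatorname{col}(x_i^d,u_i^d,u_i^d\otimes x_i^d)$, define
$$
N_i=\begin{bmatrix}I&x_{i+1}^d\\0&-\phi_i\end{bmatrix}
\begin{bmatrix}G^{-1}&0\\0&-1\end{bmatrix}
\begin{bmatrix}I&x_{i+1}^d\\0&-\phi_i\end{bmatrix}^\top .
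$$
We need only the following standard fact.

**Lemma 1.** *If $(A,B,\tilde B)\in\Sigma$ and $Z=[\,I\ \ A\ \ B\ \ \tilde B\,]$, then $ZN_iZ^\top\succeq0$ for all $i$.*

*Proof.* We have $ZN_iZ^\top=G^{-1}-e_ie_i^\top$. By Cauchy–Schwarz, $(p^\top e_i)^2\le\|p\|_{G^{-1}}^2\|e_i\|_G^2\le\|p\|_{G^{-1}}^2$ for every $p$. ∎

### B. The SOS Program and Its Cost Bound

Fix $\alpha\in\mathbb N$ and a strictly SOS polynomial $d$ of degree at most $2\alpha$. The decision variable is a tuple $\sigma=(\gamma,H,L,\tau)$, where

- $\gamma>0$ and $H=H^\top\in\mathbb R^{n\times n}$,
- $L$ is an $m\times n$ polynomial matrix of degree at most $2\alpha-1$,
- $\tau_0,\dots,\tau_{T-1}$ are SOS polynomials of degree at most $2\alpha$.

Let $M_R^\top M_R=R$ and $M_Q^\top M_Q=Q$. Suppressing the argument $x$ of the polynomials, put
$$
M=\sum_i\tau_iN_i,\qquad W=\operatorname{col}(0_{n\times n},\,dH,\,L,\,L\otimes x),\qquad \Phi=\operatorname{col}(M_RL,\,dM_QH),
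$$
$$
F=\begin{bmatrix}
\operatorname{diag}\!\big(d(H-\tfrac\gamma cI),\,0\big)-M&W&0\\
W^\top&dH&\Phi^\top\\
0&\Phi&\gamma dI
\end{bmatrix}.
$$
At the state $x_t$, the program of [1] is
$$
\operatorname*{minimize}_{\sigma}\ \gamma \tag{3a}
$$
$$
\text{s.t.}\quad\begin{bmatrix}1&x_t^\top\\x_t&H\end{bmatrix}\succeq0, \tag{3b}
$$
$$
F\ \text{is SOS}, \tag{3c}
$$
$$
\begin{bmatrix}H&H\\H&S_x^{-1}\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}dH&L^\top\\L&dS_u^{-1}\end{bmatrix}\ \text{is SOS}. \tag{3d}
$$
If $S_x$ is singular, the first condition in (3d) is read in its equivalent inverse-free form $HS_xH\preceq H$. We write $\gamma^\star(x_t)$ for the infimum in (3). A tuple $\sigma$ defines
$$
P=\gamma H^{-1},\qquad \kappa(x)=\tfrac1{d(x)}L(x)H^{-1}x .
$$

The next lemma is the core of the proof.

**Lemma 2.** *Let $\sigma$ satisfy (3c) and let $(A,B,\tilde B)\in\Sigma$. Then $H\succ0$ and $0\prec P\preceq cI$. For all $x,\omega\in\mathbb R^n$, with $u=\kappa(x)$ and $x_+=Ax+Bu+\tilde B(u\otimes x)+\omega$,*
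$$
\|x_+\|_P^2\le\|x\|_P^2-\ell(u,x)+c\|\omega\|^2-\tfrac1c\|Px_+-c\omega\|^2. \tag{4}
$$

*Proof.* Evaluate all polynomials at $x$. Then $F\succeq0$ and $d>0$, and $ZMZ^\top\succeq0$ by Lemma 1. Multiplying the top-left block of $F$ by $Z$ and $Z^\top$ gives $d(H-\frac\gamma cI)\succeq ZMZ^\top\succeq0$. Hence $H\succeq\frac\gamma cI$ and $0\prec P\preceq cI$.

Put $p=Px_+$ and $z=\operatorname{col}(M_Ru,M_Qx)$. From $HP=\gamma I$, $LPx=\gamma du$ and $(L\otimes x)Px=(LPx)\otimes x$, we get
$$
ZWPx=\gamma d\,(x_+-\omega),\qquad \Phi Px=\gamma d\,z .
$$
Now test $F$ at
$$
\xi=\operatorname{col}(Z^\top p,\ -Px,\ z).
$$
Dropping the term $-p^\top ZMZ^\top p\le0$, we obtain
$$
0\le\frac{\xi^\top F\xi}{\gamma d}\le
\underbrace{\|x_+\|_P^2-\tfrac1c\|p\|^2+\|x\|_P^2+\|z\|^2}_{\text{diagonal blocks}}\ \
\underbrace{-\,2p^\top(x_+-\omega)-2\|z\|^2}_{\text{off-diagonal blocks}} .
$$
Since $p^\top x_+=\|x_+\|_P^2$, $\|z\|^2=\ell(u,x)$ and $2p^\top\omega-\frac1c\|p\|^2=c\|\omega\|^2-\frac1c\|p-c\omega\|^2$, this is (4). ∎

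As $H\succ0$, condition (3b) says that $x_t^\top H^{-1}x_t\le1$, that is,
$$
\|x_t\|_P^2\le\gamma. \tag{5}
$$
The cost bound [1, Theorem 1] follows at once.

**Theorem 1.** *Suppose Assumption 1 holds and $\sigma$ satisfies (3b) and (3c). For every $(A,B,\tilde B)\in\Sigma$, the noise-free trajectory $(\bar x_k,\bar u_k)$ of (1) with $\bar x_0=x_t$ and $\bar u_k=\kappa(\bar x_k)$ satisfies $\sum_{k\ge0}\ell(\bar u_k,\bar x_k)\le\gamma$. In particular, $\gamma$ bounds the unconstrained min-max cost over feedback laws.*

*Proof.* Sum (4) with $\omega=0$ along the trajectory and apply (5). ∎

We also record what the constraints (3d) provide.

**Lemma 3.** *Suppose Assumption 1 holds and $\sigma$ is feasible for (3) at $x$. Then*
$$
\|x\|_{S_x}\le1,\qquad\|\kappa(x)\|_{S_u}\le1,\qquad\gamma^\star(x)\le\|x\|_P^2 .
$$

*Proof.* Test the two matrices in (3d) at $\operatorname{col}(H^{-1}x,-S_xx)$ and $\operatorname{col}(H^{-1}x,-S_u\kappa(x))$, respectively. This shows that $\|x\|_{S_x}^2$ and $\|\kappa(x)\|_{S_u}^2$ are at most $x^\top H^{-1}x\le1$.

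Next take any $s\in(0,1]$ with $s\gamma\ge\|x\|_P^2$. The tuple $s\sigma$ has the same $P$, so it satisfies (5). It satisfies (3c) because $F$ is linear in $\sigma$. Its matrices in (3d) are $s$ times the old ones, plus $(1-s)\operatorname{diag}(0,S_x^{-1})$ and $(1-s)\operatorname{diag}(0,dS_u^{-1})$, so (3d) holds too. Hence $\gamma^\star(x)\le s\gamma$, and we take the infimum over $s$.

For singular $S_x$, the condition $HS_xH\preceq H$ means $S_x\preceq H^{-1}$. This gives the state bound directly and is preserved under $H\mapsto sH$. ∎

The scheme of [1] runs as follows.

> **Algorithm 1.**
> 1. At $t=0$, let $\sigma_0$ be a minimizer of (3) at $x_0$.
> 2. At $t\ge1$, if no switch has occurred yet, compute $\gamma^\star(x_t)$.
>    - If $\gamma^\star(x_t)>\rho$, let $\sigma_t$ be a minimizer of (3) at $x_t$.
>    - Otherwise *switch*: keep $\sigma_{t-1}$ at time $t$ and at all later times.
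> 3. At every time $t$, apply $u_t=\kappa_t(x_t)$.

Here $\gamma_t,P_t,\kappa_t$ belong to the tuple $\sigma_t$ in use at time $t$. As in [1], the algorithm presupposes that a minimizer exists whenever it calls for one at a feasible state. Let $\tilde P$ be the matrix $P$ of the tuple kept at the switch, and define
$$
\mathcal E_{\rm ROA}=\{x:\|x\|_{P_0}^2\le\gamma_0\},\qquad
\mathcal E_{\rm RPI}=\{x:\|x\|_{\tilde P}^2\le\rho\},\qquad
V_t=\|x_t\|_{P_t}^2 .
$$
The square in $\mathcal E_{\rm ROA}$ is missing in [1]. We follow [2, Theorem 2], in agreement with (5).

### C. Closed-loop Guarantees

Robust stabilization is understood in [1] as in [2]: the excess $V_t-\rho$ decays exponentially, and $\mathcal E_{\rm RPI}$ is robust positive invariant (RPI). The following theorem is [1, Theorem 2] with this made explicit. The claims involving $N$, and feasibility inside $\mathcal E_{\rm RPI}$, are additions.

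**Theorem 2.** *Suppose Assumption 1 holds, (3) is feasible at $x_0$, and $\gamma^\star(x_0)\ge\rho$. Apply Algorithm 1 to (1) with any $(A,B,\tilde B)\in\Sigma$ and any admissible noise. Then:*

*i) Problem (3) is feasible at every $x\in\mathcal E_{\rm ROA}$ and at every closed-loop state $x_t$.*

*ii) The set $\mathcal E_{\rm RPI}$ is robustly stabilized: it is RPI under the final feedback, and*
$$
V_{t+1}-\rho\le\theta\,(V_t-\rho)\quad\text{for all }t\ge0. \tag{6}
$$
*Moreover, there is an $N$, depending only on $\gamma_0,c,q,\rho$, such that the switch occurs by time $N$ and $x_t\in\mathcal E_{\rm RPI}$ for all $t\ge N$.*

*iii) $\|u_t\|_{S_u}\le1$ and $\|x_t\|_{S_x}\le1$ for all $t\ge0$.*

*Proof.* Part I treats both modes of the algorithm in one induction. Part II shows that the switch takes place.

**Part I.** We show by induction that
$$
\sigma_t\text{ is feasible at }x_t\quad\text{and}\quad\gamma_t\ge\rho. \tag{7}
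$$
This holds at $t=0$ by hypothesis. Assume it at time $t$, and put
$$
a_t=q\big(\|x_t\|^2-\tfrac\rho c\big),\qquad b_t=\tfrac1c\|P_tx_{t+1}-c\omega_t\|^2\ge0. \tag{8}
$$
By (4), (2) and $\ell(u,x)\ge q\|x\|^2$,
$$
\|x_{t+1}\|_{P_t}^2\le V_t-a_t-b_t. \tag{9}
$$
Since $P_t\preceq cI$, we have $a_t\ge\frac qc(V_t-\rho)$, and therefore
$$
\|x_{t+1}\|_{P_t}^2-\rho\le\theta\,(V_t-\rho). \tag{10}
$$
The right-hand side is at most $\theta(\gamma_t-\rho)\le\gamma_t-\rho$. Only (5) involves the current state, so $\sigma_t$ is feasible at $x_{t+1}$.

If the algorithm keeps $\sigma_t$, then (7) holds at $t+1$. Otherwise $\sigma_{t+1}$ is a minimizer with $\gamma_{t+1}>\rho$, so (7) holds again. In that case $V_{t+1}\le\gamma_{t+1}=\gamma^\star(x_{t+1})$, and Lemma 3 applies to $\sigma_t$ at $x_{t+1}$. In both cases,
$$
V_{t+1}\le\|x_{t+1}\|_{P_t}^2. \tag{11}
$$

Now i) follows from (7) and from the feasibility of $\sigma_0$ on $\mathcal E_{\rm ROA}$, by (5). Claim iii) follows from (7) and Lemma 3, and (6) follows from (10) and (11). The derivation of (10) is valid for an arbitrary state, so $\{x:\|x\|_{P_t}^2\le\rho\}$ is RPI under $\kappa_t$. This applies in particular to the tuple kept at the switch.

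**Part II.** Since $c>q$, we can fix $r>0$ with $\rho/c<r^2<\rho/q$. Then $\rho/r>\sqrt{q\rho}$. Set
$$
\varepsilon=\min\Big\{q\big(r^2-\tfrac\rho c\big),\ \tfrac1c\big(\tfrac\rho r-\sqrt{q\rho}\big)^2\Big\}>0,\qquad
N=2\Big\lfloor\frac{\gamma_0-\rho}{\varepsilon}\Big\rfloor+2 .
$$
Suppose that $V_N>\rho$. By (6), $V_t>\rho$ for all $t\le N$, and hence $a_t\ge0$ for these $t$. Let $t\le N-2$.

- If $\|x_{t+1}\|\ge r$, then $a_{t+1}\ge\varepsilon$.
- If $\|x_{t+1}\|<r$, then (11) gives $\rho<x_{t+1}^\top P_tx_{t+1}\le r\|P_tx_{t+1}\|$. With (2), this yields $b_t\ge\varepsilon$.

In either case, (9) and (11) give $V_{t+2}\le V_t-\varepsilon$. Thus $V_N\le\gamma_0-N\varepsilon/2<\rho$, a contradiction.

Consequently $V_N\le\rho$, and $V_t\le\rho$ for all $t\ge N$ by (6). Lemma 3 gives $\gamma^\star(x_N)\le V_N\le\rho$, so the switch has occurred by time $N$. For $t\ge N$ we therefore have $P_t=\tilde P$ and $x_t\in\mathcal E_{\rm RPI}$. ∎

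**Remark 1.** The decay can also be measured with the single matrix $\tilde P$, even before the switch:
$$
\|x_t\|_{\tilde P}^2-\rho\le\tfrac cq\,\theta^t(\gamma_0-\rho)\quad\text{for all }t\ge0 .
$$
Indeed, if $V_{t+1}\le\rho$, the switch has occurred by time $t+1$, so $P_t=\tilde P$ and (6) applies. Otherwise, (9) and (11) give $\|x_t\|_{\tilde P}^2-\rho\le c\|x_t\|^2-\rho=\frac cqa_t\le\frac cq(V_t-\rho)$, and (6) applies again.

**Remark 2.** Lemma 2 replaces the derivation [1, (9)–(21)] and the steps [2, (15)–(17)] that it imports. Lemma 3 replaces [1, (23)–(26)]. It also justifies (11), which [2, (33)] attributes to optimality, although the objective is $\gamma$ rather than $\|x\|_P^2$. Lemmas 1–3 and Part I cover everything that the proofs in [1], [2] establish for this theorem. Part II is additional: exponential decay alone would allow $V_t$ to decrease to $\rho$ without reaching it, and $\tilde P$ would then never be defined.

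## IV. Example

The proof in [1] inverts $H-\frac\gamma cI$. This matrix can vanish at a feasible point of (3).

Let $n=m=\alpha=1$, $d=1$, $G=Q=R=S_u=1$, $S_x=\frac14$ and $c=2$. The plant $A=B=\tilde B=0$ with noise $\pm1$ can produce the data
$$
(x_i^d)=(1,1,1,-1,-1,-1,1,-1,1),\qquad(u_i^d)=(1,-1,1,1,-1,1,-1,-1).
$$
Each sign pattern of $(x_i^d,u_i^d,x_{i+1}^d)$ occurs exactly once, so $\sum_iN_i=\operatorname{diag}(0,-8,-8,-8)$. For $\gamma=8$, $H=4$, $L=0$, $\tau_i=1$ and $M_Q=M_R=1$,
$$
\xi^\top F\xi=2(2\xi_2+\xi_5)^2+2(\xi_5+2\xi_7)^2+8(\xi_3^2+\xi_4^2+\xi_6^2).
$$
Hence (3c) holds. So does (3d), and (3b) holds for $|x_t|\le2$. Here $H-\gamma/c=0$, so the inverse used in [1] does not exist, whereas Lemma 2 and Theorem 1 apply as stated.

## V. Conclusion

We gave a self-contained proof of the cost bound and the closed-loop guarantees of the bilinear data-driven min-max MPC scheme of [1], under the original hypotheses. One evaluation of the SOS constraint yields the Lyapunov inequality, and one induction yields feasibility, constraint satisfaction and exponential decay. The extra square in that inequality also bounds the time needed to switch and to enter the RPI set.
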